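\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On sharp constants in the mean martingale central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For martingales whose conditional variances have a deterministic sum, we lower the constant $3$ in R\"ollin's Wasserstein bound to $2/3$. If a higher order term is allowed, the best constant is $\frac13\sqrt{2/(\pi e)}$. For several classes of such martingales we also find the exact asymptotics of the largest distance to the normal law. The limit is explicit when the conditional variances are bounded below and the third or fourth moments are bounded. For bounded increments it is given, for Wasserstein distances of every finite order, by one variational constant, which lies between $0.86$ and $1$.
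\end{abstract}

\section{Introduction}

Consider a square integrable real martingale $S_k=X_1+\dots+X_k$, $0\le k\le n$, with filtration $(\F_k)$, and write $\E_k$ for expectation given $\F_k$. Put
\[
\sigma_k^2=\E_{k-1}X_k^2,\qquad V_k^2=\sum_{i=1}^k\sigma_i^2,\qquad \rho_k^2=\sum_{i=k}^n\sigma_i^2,\qquad s_n^2=\E S_n^2>0 .
\]
Let $Z$ be standard normal, and let $W_r$ denote the Wasserstein distance of order $r$. Under the condition
\begin{equation}\label{V}
V_n^2=s_n^2\quad\text{almost surely,}
\end{equation}
R\"ollin (2018) showed that, for all $a\ge0$,
\begin{equation}\label{Rol}
W_1(S_n/s_n,Z)\le\frac3{s_n}\sum_{k=1}^n\E\frac{|X_k|^3}{\rho_k^2+a^2}+\frac{2a}{s_n}.
\end{equation}

This bound followed the work of Bolthausen (1982) on the Kolmogorov distance and of Dedecker and Rio (2008) on stationary sequences. It has since been extended to other moment and variance conditions by Fan and Ma (2020), Dedecker, Merlev\`ede and Rio (2022) and Guo (2024), and to all orders and dimensions by Fang, Koike and Su (2026). For bounded increments with $\sigma_k^2=1$, these papers give at best the rate $n^{-1/2}\log n$. Where they discuss optimality, it is the order of magnitude that is at issue.

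For independent summands, constants have long been studied as well. Esseen (1958) found the limit of $\sqrt n\,W_1(S_n/s_n,Z)$ in the identically distributed case, and Zolotarev (1964) deduced that the asymptotically best constant is $1/2$. Non-asymptotic bounds are due to Goldstein (2010) and Tyurin (2009). We know of no martingale counterpart of the results of Esseen and Zolotarev, and our aim is to provide one.

Theorem~\ref{T1} improves \eqref{Rol} under the same assumption. It replaces $3$ by a weight which is always less than $2/3$, and which for small steps approaches the optimal value
\[
c_0=\frac13\sqrt{\frac2{\pi e}}=0.16131\ldots
\]
Theorem~\ref{T2} is a companion bound under fourth moments, with optimal leading constant $1/6$. Theorem~\ref{T3} shows that, under \eqref{V} and $\sigma_k^2\ge1$, the largest value of $W_1(S_n/s_n,Z)$ is asymptotic to
\[
c_0(\gamma-1)\frac{\log n}{\sqrt n}\quad\text{if }\E|X_k|^3\le\gamma,\qquad\qquad
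\frac16\sqrt{\frac{(\gamma-1)\log n}{n}}\quad\text{if }\E X_k^4\le\gamma,
\]
for fixed $\gamma>1$. Theorem~\ref{T4} and Corollary~\ref{C} solve the corresponding problem for bounded increments and every $r\in[1,\infty)$, in terms of a universal constant $\Sigma\in(0.86,1]$. Two numbers are left undetermined. One is the value of $\Sigma$. The other is the best replacement for $3$ in \eqref{Rol} when no higher order term is allowed, which lies between $0.535$ and $2/3$.

As in R\"ollin's paper, we use Lindeberg's sum with the remaining variance as smoothing parameter. Single steps are estimated by Gaussian interpolation and zero biasing, following Goldstein and Tyurin. In the examples the conditional skewness depends on the current position, an idea of Bolthausen. For bounded increments, the error turns out to behave like a second martingale, indexed by spatial scale. Here we adapt methods developed for Bloch functions: the dyadic martingales of Makarov (1990), and the extremal asymptotic variance, lacunary examples and periodisation of Astala, Ivrii, Per\"al\"a and Prause (2015) and Ivrii (2019).

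\section{Main results}

We write $W_r(X,Y)$ for the infimum of $\|X'-Y'\|_r$ over all couplings of the laws of $X$ and $Y$. The quantile coupling attains it, and $W_1(X,Y)$ is the supremum of $\E h(X)-\E h(Y)$ over $1$-Lipschitz functions $h$. The variable $Z$ is independent of everything else. Let $\varphi_t$ and $\Phi_t$ be the density and distribution function of $\N(0,t)$, and let $P_tf=f*\varphi_t$. We shall often use
\begin{equation}\label{ker}
\int|\varphi_t^{(j)}|=C_jt^{-j/2},\qquad \int|\varphi_t''|=\frac{4\varphi_1(1)}{t}=\frac{6c_0}{t}.
\end{equation}
Summands with $\sigma_k=0$ are read as zero, and the constant $C$ may change from line to line.

\begin{theorem}\label{T1}
If \eqref{V} holds, then for every $a\ge0$,
\[
W_1(S_n/s_n,Z)\le\frac1{s_n}\sum_{k=1}^n\E\bigg\{\Big(c_0+\frac12\cdot\frac{\sigma_k^2}{\rho_k^2+a^2}\Big)\frac{|X_k|^3}{\rho_k^2+a^2}\bigg\}+\frac{1.6\,a}{s_n}.
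\]
The constant $c_0$ cannot be decreased, whichever finite constants replace $1/2$ and $1.6$.
\end{theorem}

\begin{proof}
We prove the inequality here and its optimality after Theorem~\ref{T3}. Let $\xi$ have mean zero, variance one and a finite third moment, and put $\xi_y=y\xi+\sqrt{1-y^2}Z$. We first show that, for $0\le\theta\le1$,
\begin{equation}\label{one}
W_1(\xi_\theta,Z)\le\theta^3\,\E|\xi|^3\min\Big\{\frac{c_0}{1-\theta^2},\ c_0+\frac{\theta^2}2\Big\}.
\end{equation}
Let $h$ be $1$-Lipschitz, let $0<y<1$, and put $f(x)=(P_{1-y^2}h)'(yx)$. Then
\[
\frac{d}{dy}\E h(\xi_y)=\E\Big\{\Big(\xi-\frac{yZ}{\sqrt{1-y^2}}\Big)h'(\xi_y)\Big\}=\E\{\xi f(\xi)-f'(\xi)\}.
\]
The zero biased variable $\xi^*$, characterised by $\E\xi f(\xi)=\E f'(\xi^*)$, satisfies $W_1(\xi,\xi^*)\le\frac12\E|\xi|^3$ (Goldstein, 2010; Tyurin, 2009). By \eqref{ker}, the derivative is therefore bounded in modulus by $3c_0y^2\E|\xi|^3/(1-y^2)$. This gives the first bound in \eqref{one}.

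The middle expression can also be estimated by means of $\E|x-yZ|\le\sqrt{2/\pi}\,(y+x^2/(2y))$, which follows from Taylor's formula in $x$. Since $\E|\xi|^3\ge1$, the derivative is thus bounded by $w(y)\E|\xi|^3$, where
\[
w(y)=\frac{3c_0y^2}{1-y^2}\quad\text{if }y^2\le\tfrac34,\qquad
w(y)=\frac{1+y^2}{y\sqrt{2\pi(1-y^2)}}\quad\text{if }y^2>\tfrac34 .
\]
Consider $w(y)/y^2-3c_0-\frac52y^2$ as a function of $z=y^2$. It is negative on $(0,\frac34]$, because $12c_0<\frac52$. On $(\frac34,1)$ it is convex, because $(z^{-3/2}+z^{-1/2})(1-z)^{-1/2}$ is a sum of log-convex functions, and its limit at $\frac34$ is less than $2.16-2.35<0$. So it changes sign once, from negative to positive. Hence $\int_0^\theta w-c_0\theta^3-\theta^5/2$ is maximal at $\theta=0$ or at $\theta=1$. As
\[
\int_0^1w=3c_0\Big(\log(2+\sqrt3)-\frac{\sqrt3}2\Big)+\frac{1+\log3}{2\sqrt{2\pi}}<0.64<c_0+\frac12,
\]
the second bound in \eqref{one} follows.

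Now put $u(x,t)=P_th(x)$ and
\[
t_k=\rho_{k+1}^2+a^2=s_n^2-V_k^2+a^2 .
\]
Then $t_k$ is $\F_{k-1}$-measurable and $t_{k-1}=t_k+\sigma_k^2$. Define
\[
\Delta_k=\E_{k-1}\{u(S_{k-1}+X_k,t_k)-u(S_{k-1}+\sigma_kZ,t_k)\}=\E_{k-1}u(S_k,t_k)-u(S_{k-1},t_{k-1}).
\]
The expectations telescope, and $|u(x,a^2)-h(x)|\le a\E|Z|\le0.8a$. Thus
\begin{equation}\label{tel}
\Big|\E h(S_n)-\E h(s_nZ)-\sum_{k=1}^n\E\Delta_k\Big|\le1.6\,a .
\end{equation}
Apply \eqref{one} given $\F_{k-1}$, with $\xi=X_k/\sigma_k$ and $\theta^2=\sigma_k^2/t_{k-1}$, and rescale by $\sqrt{t_{k-1}}$. We obtain
\begin{equation}\label{step}
|\Delta_k|\le\E_{k-1}|X_k|^3\,\min\Big\{\frac{c_0}{t_k},\ \frac{c_0}{t_{k-1}}+\frac{\sigma_k^2}{2t_{k-1}^2}\Big\},
\end{equation}
and the second of these bounds completes the proof.
\end{proof}

Since $\sigma_k\le\rho_k$, inequality \eqref{Rol} holds with $2/3$ and $1.6$ in place of $3$ and $2$. A single symmetric sign, with $a=0$, shows that $2/3$ cannot be replaced there by less than $\E\big||Z|-1\big|=0.535\ldots$

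With fourth moments, the main term can be replaced by a quadratic one that involves only the signed conditional moments $\kappa_k=\E_{k-1}X_k^3$.

\begin{theorem}\label{T2}
Suppose that \eqref{V} holds and that the $X_k$ have finite fourth moments. For $a>0$, let $t_k=\rho_{k+1}^2+a^2$ and $L_p=\sum_{k}\E\{|X_k|^pt_k^{-3/2}\}$. Then, with an absolute constant $C$,
\[
W_1(S_n/s_n,Z)\le\frac1{6s_n}\bigg((1+CL_3)\sum_{k=1}^n\E\frac{\kappa_k^2}{\sigma_k^2t_k}\bigg)^{1/2}+\frac{CL_4+1.6\,a}{s_n}.
\]
The factor $1/6$ cannot be decreased, whichever finite constants replace $C$ and $1.6$.
\end{theorem}

\begin{proof}
Optimality is again postponed. Keep the notation of the previous proof, and put $G=u_{xxx}$ and $G_k=G(S_{k-1},t_k)$. By \eqref{ker}, $|G|\le6c_0/t$ and $|G_x|\le Ct^{-3/2}$. Expanding $\Delta_k$ to third order in \eqref{tel}, and using $\sigma_k^4\le\E_{k-1}X_k^4$, gives
\begin{equation}\label{edg}
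\Big|\E h(S_n)-\E h(s_nZ)-\frac16\sum_{k=1}^n\E\kappa_kG_k\Big|\le CL_4+1.6\,a .
\end{equation}
By the Cauchy--Schwarz inequality, it remains to prove the Littlewood--Paley type estimate
\begin{equation}\label{LP}
\sum_{k=1}^n\E\{\sigma_k^2t_kG_k^2\}\le1+CL_3,
\end{equation}
for which third moments suffice.

Let $v=P_th'$ and $\Psi=v^2+tv_x^2$. We have $v=\E h'(x+\sqrt tZ)$ and $\sqrt t\,v_x=\E Zh'(x+\sqrt tZ)$, so Bessel's inequality gives $0\le\Psi\le1$. The heat equation and \eqref{ker} give
\[
\tfrac12\Psi_{xx}-\Psi_t=tG^2,\qquad|\Psi_{xxx}|\le Ct^{-3/2},\qquad|\Psi_t|\le Ct^{-1},\qquad|\Psi_{tt}|\le Ct^{-2}.
\]
Since $\min(\sigma^2/t,\sigma^4/t^2)\le\sigma^3t^{-3/2}$, Taylor's formula in each variable yields
\[
\big|\E_{k-1}\Psi(S_k,t_k)-\Psi(S_{k-1},t_{k-1})-\sigma_k^2t_kG_k^2\big|\le Ct_k^{-3/2}\E_{k-1}|X_k|^3 .
\]
Taking expectations and summing proves \eqref{LP}.
\end{proof}

Corollary 2.2 of R\"ollin (2018) concerns conditional variances that are bounded below. After scaling the lower bound to one, it gives the estimate $3\gamma(1+\log n)/\sqrt n$ when $\E|X_k|^3\le\gamma$. We now determine the worst case in this class and in its fourth moment analogue.

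\begin{theorem}\label{T3}
Fix $\gamma>1$. Let $d_n(p)$ be the supremum of $W_1(S_n/s_n,Z)$ over all martingales of length $n$ that satisfy \eqref{V}, $\sigma_k^2\ge1$ and $\E|X_k|^p\le\gamma$ for all $k$. Then, as $n\to\infty$,
\[
d_n(3)\sim c_0(\gamma-1)\frac{\log n}{\sqrt n},\qquad d_n(4)\sim\frac16\sqrt{\frac{(\gamma-1)\log n}{n}} .
\]
The same holds if the supremum is restricted to $\sigma_k^2=1$ for all $k$.
\end{theorem}

\begin{proof}
Constants may now depend on $\gamma$ and on the other quantities that are fixed as $n\to\infty$.

\emph{Upper bounds.} We have $s_n^2\ge n$ and $t_k\ge n-k+a^2$. Let $p=4$. From $\kappa_k=\E_{k-1}X_k(X_k^2-\sigma_k^2)$ we get $\kappa_k^2/\sigma_k^2\le\E_{k-1}X_k^4-1$. Moreover $L_3,L_4\le C/a$ for $a\ge1$, with $C$ independent of $a$. Apply Theorem~\ref{T2}, and let first $n$ and then $a$ tend to infinity.

Let $p=3$. Take $a=1$, fix $K>2$, and put $\gamma_k=\E_{k-1}|X_k|^3\ge1$. We claim that
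\begin{equation}\label{p3}
|\Delta_k|\le\frac{c_0(\gamma_k-1)}{(1-2/K)\,t_k}+K^3|G_k|+CK^4t_k^{-3/2}.
\end{equation}
If $\sigma_k>K$, then $\gamma_k>K^3$ and this follows from the first bound in \eqref{step}. If $\sigma_k\le K$, expand the Gaussian term of $\Delta_k$ to third order. Expand the other term to third order on $\{|X_k|\le K\}$, and to second order on $\{|X_k|>K\}$, where the remainder is at most $c_0|X_k|^3/t_k$. Then \eqref{p3} follows from $\sigma_k^2\ge1$ and
\[
(1-2/K)|x|^3\,1_{\{|x|>K\}}\le|x|^3-\tfrac32x^2+\tfrac12=(|x|-1)^2(|x|+\tfrac12).
\]
By \eqref{LP} and the Cauchy--Schwarz inequality, $\sum_k\E|G_k|\le C\sqrt{\log n}$. Insert \eqref{p3} into \eqref{tel}, and let first $n$ and then $K$ tend to infinity.

\emph{The test function.} For the lower bounds we take $\sigma_k=a=1$, so that $t_k=n-k+1$. Put $\lambda=\log n$ and $m=\lambda^6$. Fix a periodic Lipschitz function $g$ with $|g|\le1$, and define $h$ by
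\[
h'=g\circ\psi,\qquad\psi(x)=\int_0^xn^{-\Phi_n(z)/2}\,dz .
\]
Thus $h'$ oscillates at different scales in different places. Let $\Gamma(y,\tau)=\E\{(Z^2-1)g(y+\sqrt\tau Z)\}$, and let $U$ be uniform on a period of $g$. For a Lipschitz function $f\ge0$, put
\[
I(f)=\int_0^\infty\E f(\Gamma(U,\tau))\,\frac{d\tau}\tau .
\]
We claim that, if $c<I(f)$ and $n$ is large, then
\begin{equation}\label{occ}
\E f(t_kG_k)\ge c/\lambda\qquad\text{whenever }m\le t_k\le n/m,
\end{equation}
for every martingale with $\sigma_i=1$ and $\E|X_i|^3\le\gamma$ for $i<k$.

Let $Y\sim\N(0,n)$ and $t=t_k$. By Theorem~\ref{T1}, the law of $S_{k-1}$ is within $C\lambda$ of $\N(0,n-t)$ in $W_1$. The latter is within $Ct/n$ of $\N(0,n)$ in total variation. The function $f(tG(\cdot,t))$ is bounded and has Lipschitz constant $Ct^{-1/2}\le C\lambda^{-3}$. Therefore
\[
\E f(tG_k)=\E f(tG(Y,t))+O(\lambda^{-2}).
\]

Fix $K>1$, and put $\tau(x)=t\psi'(x)^2$ and $J=\{x:1/K\le\tau(x)\le K\}$. All the following estimates are uniform in $t\in[m,n/m]$. Since $|(\log\psi')'|\le\lambda/\sqrt n$, we have
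\[
\psi(x+\sqrt tz)=\psi(x)+\sqrt{\tau(x)}\,z+O(z^2\lambda^{-2})\qquad(x\in J,\ |z|\le\lambda).
\]
As $tG(x,t)=\E\{(Z^2-1)h'(x+\sqrt tZ)\}$, this gives $tG(x,t)=\Gamma(\psi(x),\tau(x))+o(1)$ on $J$.

The variable $\log\tau(Y)$ is uniform on $[\log t-\lambda,\log t]$, an interval which contains $[-\log m,\log m]$. Hence, for large $n$, $\PP(Y\in J)=2\lambda^{-1}\log K$ and $|x|\le\lambda\sqrt n$ on $J$. Cut $J$ into intervals on each of which $\psi$ increases by one period, and one shorter interval. They have length $O(\sqrt t)$, so $\log\psi'$ and $\log\varphi_n$ vary by $o(1)$ across each of them. In particular, the shorter interval has probability $o(1/\lambda)$. It follows that, given $Y\in J$, the phase $\psi(Y)$ modulo the period and $\log\tau(Y)$ are asymptotically independent and uniform. Consequently
\[
\lambda\,\E f(tG(Y,t))\ge\int_{1/K}^K\E f(\Gamma(U,\tau))\,\frac{d\tau}\tau-o(1),
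\]
and \eqref{occ} follows by taking $K$ large.

\emph{The martingale.} For each $\kappa\in\R$, the centred law on the two roots of $x^2=\kappa x+1$ has variance $1$, third moment $\kappa$ and fourth moment $1+\kappa^2$. Its absolute third moment is at most $\sqrt{1+\kappa^2}\le1+|\kappa|$. We give $X_k$ this conditional law, choosing $\kappa=\kappa_k$ recursively as a function of $S_{k-1}$. The moment condition holds if $\E|\kappa_k|^{p-2}\le\gamma-1$. Put $\kappa_k=0$ unless $m\le t_k\le n/m$. The sum of $1/t_k$ over the remaining $k$ is asymptotic to $\lambda$. Fix $\eps\in(0,1/2)$.

For $p=4$, take $f(z)=z^2$. The Fourier multiplier of $g\mapsto\Gamma(\cdot,\tau)$ is $-\tau\xi^2e^{-\tau\xi^2/2}$, so Parseval's identity gives $I(f)=\operatorname{Var}g(U)$. Choose $g$ close to a square wave, so that $I(f)>1-\eps$, and set $\kappa_k=\sqrt{\gamma-1}\,G_k/\|G_k\|_2$. By \eqref{occ},
\[
\E\kappa_kG_k\ge t_k^{-1}\sqrt{(\gamma-1)(1-\eps)/\lambda}.
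\]

For $p=3$, choose $g$ close to $\sgn(x^2-1)$ on a long period, so that $\Gamma(0,1)>6c_0-\eps$. Take $f(z)=(z-6c_0+\eps)_+$. Then $I(f)>0$, so by \eqref{occ} the event $A_k=\{t_kG_k>6c_0-\eps\}$ has probability at least $c/\lambda$ for some $c>0$. Set $\kappa_k=(\gamma-1)1_{A_k}/\PP(A_k)$. Then
\[
\E\kappa_kG_k\ge t_k^{-1}(\gamma-1)(6c_0-\eps).
\]

In both cases $\E\kappa_k^2\le C\lambda$, whence $L_4\le C(1+\lambda/\sqrt m)\le C$. The lower bounds follow from \eqref{edg} on letting $n\to\infty$ and then $\eps\to0$.
\end{proof}

We can now prove the two optimality statements. Suppose that Theorem~\ref{T1} held with $c$ in place of $c_0$. Taking $\sigma_k=a=1$ would give $\sqrt n\,W_1(S_n/\sqrt n,Z)\le c\gamma\log n+O(1)$ whenever $\E|X_k|^3\le\gamma$. Hence $c\gamma\ge c_0(\gamma-1)$ for all $\gamma>1$, and $c\ge c_0$. Likewise, a factor smaller than $1/6$ in Theorem~\ref{T2} would carry over to the upper bound for $d_n(4)$ and contradict the lower bound.

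The martingales just constructed have large skewness on rare events. Bounded increments rule this out, and lead to a different extremal problem. Let $\mathcal B$ be the set of measurable functions $\beta:\R\times(0,\infty)\to[-1,1]$. For bounded $\beta$, define
\[
D^\beta_{s,t}(y)=\int_s^t\!\!\int_\R\varphi_\tau''(y-x)\,\beta(x,\tau)\,dx\,d\tau .
\]
This vanishes if $\beta$ is constant, and $|D^\beta_{s,t}|\le\log(t/s)$ for $\beta\in\mathcal B$.

\begin{lemma}\label{L}
The limit
\[
\Sigma^2=\lim_{\eps\to0}\frac1{\log(1/\eps)}\sup_{\beta\in\mathcal B}\int_0^1D^\beta_{\eps,1}(y)^2\,dy
\]
exists, and $0.86<\Sigma\le1$. Moreover, for every $r\in[1,\infty)$,
\begin{equation}\label{mom}
\lim_{\eps\to0}\ \sup_{\beta\in\mathcal B}\frac{\|D^\beta_{\eps,1}(Z)\|_r}{\sqrt{\log(1/\eps)}}=\Sigma\,\|Z\|_r .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Existence.} For an interval $I$, let $e_I=1_I/|I|$. By \eqref{ker}, for $y\in I$,
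\[
\int|(P_te_I)''|\le\frac{C}{|I|\sqrt t},\qquad\int|(P_te_I)''(x)-\varphi_t''(y-x)|\,dx\le\frac{C|I|}{t^{3/2}} .
\]
For $y\in[0,1)$, let $I_j$ be the dyadic interval of length $2^{-j}$ that contains $y$, and put
\[
M_j^\beta(y)=\int_0^\infty\!\!\int_\R\big(P_t(e_{I_j}-e_{I_0})\big)''(x)\,\beta(x,t)\,dx\,dt .
\]
For $I=I_j$ and $I=I_0$, use the first estimate when $t\le|I|^2$ and the second when $t>|I|^2$. This shows that the integral converges absolutely and that
\begin{equation}\label{MD}
|M_j^\beta-D^\beta_{4^{-j},1}|\le C .
\end{equation}
By linearity, $(M^\beta_j)$ is a dyadic martingale under Lebesgue measure on $[0,1)$. By \eqref{MD} its increments are bounded by an absolute constant.

Let $\beta_I(x,t)=\beta(\inf I+|I|x,|I|^2t)$. On a dyadic interval $I$ of length $2^{-j}$, a change of variables shows that $M^\beta_{j+\ell}-M^\beta_j$ is a rescaled copy of $M_\ell^{\beta_I}$. Hence its conditional variance is at most
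\[
q_\ell=\sup_{\beta\in\mathcal B}\int_0^1(M_\ell^\beta)^2 ,
\]
and $q_{j+\ell}\le q_j+q_\ell$. So $q_\ell/\ell$ converges to its infimum $q$, and \eqref{MD} gives $\Sigma^2=q/\log4$.

We also need a localisation estimate. If $\beta,\beta'\in\mathcal B$ agree on $[0,1)\times(\eps,1]$, then for $y\in(0,1)$ and $d=\min(y,1-y)$,
\begin{equation}\label{loc}
|D^\beta_{\eps,1}(y)-D^{\beta'}_{\eps,1}(y)|\le2\int_0^1\!\!\int_{|z|\ge d}|\varphi_t''(z)|\,dz\,dt\le C\big(1+\log(1/d)\big).
\end{equation}
The right side belongs to $L^r[0,1]$ for every finite $r$.

\emph{Bounds on $\Sigma$.} By \eqref{loc} we may assume, for the upper bound, that $\beta$ vanishes for $x\notin[0,1)$. If $f$ has norm one in $L^2[0,1]$, then
\[
\Big(\int_0^1fD^\beta_{\eps,1}\Big)^2\le\int_\eps^1\frac{dt}t\cdot\int_0^\infty t\int_\R|(P_tf)''|^2\,dx\,dt=\log(1/\eps)
\]
by Plancherel's theorem. Thus $\Sigma\le1$.

For the lower bound, let $\xi_j=2\pi3^j$ for $j\ge0$. Put $\beta(x,t)=\sgn\sin(\xi_jx)$ when $2/9<\xi_j^2t/2\le2$, and $\beta=0$ for the remaining $t$. Recall that $\sgn\sin x=\frac4\pi\sum_{k\text{ odd}}k^{-1}\sin kx$. All contributions to the coefficient of $\sin(\xi_jy)$ in $D^\beta_{\eps,1}$ therefore have the same sign. Layers $j$ and $j-1$, if contained in $(\eps,1]$, together contribute in modulus
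\[
\frac8\pi\Big(e^{-2/9}-e^{-2}+\frac{e^{-2}-e^{-18}}3\Big)>\frac8\pi\cdot0.71 .
\]
There are $\log(1/\eps)/\log9-O(1)$ such $j$. Bessel's inequality gives $\Sigma^2\ge32\cdot0.71^2/(\pi^2\log9)>0.86^2$.

\emph{Moments.} We first prove \eqref{mom} with the norm of $L^r[0,1]$ on the left. Fix $\ell$. The martingale $(M^\beta_{i\ell})_i$ has increments bounded by $C\ell$ and conditional variances at most $q_\ell$. Add predictable multiples of independent symmetric signs to make these variances equal to $q_\ell$. By Jensen's inequality this does not decrease the $L^r$ norm. Theorem~\ref{T1} and Azuma's inequality then give, uniformly in $\beta$ as $N\to\infty$,
\[
\|M^\beta_{N\ell}\|_r\le(1+o(1))\sqrt{Nq_\ell}\,\|Z\|_r .
\]
The upper bound follows from \eqref{MD} on letting $\ell\to\infty$.

Conversely, take $\ell$ large and choose $\beta^0\in\mathcal B$ with $\int_0^1(M_\ell^{\beta^0})^2\ge\ell q-1$. Writing $\{\cdot\}$ for the fractional part, define
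\[
\beta(x,t)=\beta^0(\{2^{i\ell}x\},4^{i\ell}t)\qquad\text{for }4^{-(i+1)\ell}<t\le4^{-i\ell},\ i\ge0,
\]
and $\beta=0$ for $t>1$. If $I$ is dyadic of length $2^{-i\ell}$, then $\beta_I=\beta$ for $t\le1$, and so $\beta_I=\beta^0$ on $[0,1)\times(4^{-\ell},1]$. By \eqref{MD} and \eqref{loc},
\[
M^\beta_{(i+1)\ell}(y)-M^\beta_{i\ell}(y)=M_\ell^{\beta^0}(\{2^{i\ell}y\})+R_i(y),
\]
where the $R_i$ are martingale differences with $\|R_i\|_{r\vee2}\le C_r$, independently of $i$ and $\ell$. The first terms on the right are independent, identically distributed, centred and bounded. The central limit theorem and Burkholder's inequality yield
\[
\liminf_{N\to\infty}N^{-1/2}\|M^\beta_{N\ell}\|_r\ge\sqrt{\ell q-1}\,\|Z\|_r-C_r .
\]
Divide by $\sqrt{\ell\log4}$ and let $\ell\to\infty$ to get the lower bound.

To pass to the Gaussian measure, fix $i$ and $\ell$, and let $I\subset\R$ be any dyadic interval of length $2^{-i\ell}$. On $I$, the function $D^\beta_{\eps,1}$ differs from a rescaled copy of $D^{\beta_I}_{\eps,1}$ by at most $Ci\ell$. Hence both estimates above hold for the uniform law on $I$, uniformly in $I$, the lower one with the same periodic $\beta$ for all $I$. Bound $\varphi_1$ above and below by step functions on these intervals, and let $\eps\to0$, $i\to\infty$ and $\ell\to\infty$ in this order.
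\end{proof}

The next result is a martingale analogue of Esseen's theorem. It shows that a family of conditional laws affects the leading term only through the range of its third moments.

\begin{theorem}\label{T4}
Let $\mathcal M$ be a non-empty family of laws with mean zero and variance one, such that $\sup_{\mu\in\mathcal M}\int|x|^pd\mu<\infty$ for every $p\ge1$. Put
\[
\omega=\frac12\Big(\sup_{\mu\in\mathcal M}\int x^3d\mu-\inf_{\mu\in\mathcal M}\int x^3d\mu\Big).
\]
Then, for every $r\in[1,\infty)$,
\[
\lim_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup W_r(S_n/\sqrt n,Z)=\frac{\omega\,\Sigma}6\,\|Z\|_r ,
\]
where the supremum is over all filtrations and martingales of length $n$ such that, for each $k$, the law of $X_k$ given $\F_{k-1}$ belongs to $\mathcal M$ almost surely.
\end{theorem}

\begin{proof}
Constants may depend on $r$ and $\mathcal M$. We use the following case of Corollary 2.1 of Fang, Koike and Su (2026): if $p\ge1$, $\sigma_k=1$ and $\E|X_k|^{3p}\le K$ for all $k\le N$, then
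\begin{equation}\label{FKS}
W_p(S_N,\sqrt NZ)\le C(p,K)(1+\log N).
\end{equation}
Put $\lambda=\log n$, $m=\lceil\lambda^{8r+4}\rceil$ and $\tilde S=S_{n-m}+\sqrt mZ$. Applying \eqref{FKS} given $\F_{n-m}$ shows that $W_r(S_n,\tilde S)\le C\log\lambda$. Let $F$ be the distribution function of $\tilde S$.

\emph{The distribution function.} Lindeberg's sum reads
\[
\Phi_n(y)-F(y)=\sum_{k=1}^{n-m}\E\{\Phi_{n-k}(y-S_{k-1}-Z)-\Phi_{n-k}(y-S_{k-1}-X_k)\}.
\]
With $t=n-k$, the $k$th term equals $\frac16\E\kappa_k\varphi_t''(y-S_{k-1})$ up to an error of order $t^{-3/2}$ in $L^1(dy)$. By \eqref{FKS}, a randomised quantile transform of $S_{k-1}$ gives $Y_k\sim\N(0,k)$ with $\E|S_{k-1}-Y_k|\le C\lambda$. Replacing $S_{k-1}$ by $Y_k$ costs $C\lambda t^{-3/2}$ in $L^1(dy)$. Put $b_t(x)=\E(\kappa_k\mid Y_k=x)$ and
\[
H(y)=\frac16\sum_{t=m}^{n-1}\int\varphi_t''(y-x)\,b_t(x)\frac{\varphi_{n-t}(x)}{\varphi_n(y)}\,dx .
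\]
We have shown that
\begin{equation}\label{cdf}
\int|\Phi_n-F-\varphi_nH|\le C\lambda m^{-1/2}.
\end{equation}

The integral in the definition of $H$ equals $t^{-1}\E\{(\zeta^2-1)b_t(y-\sqrt t\zeta)\}$, where $\zeta\sim\N(y\sqrt t/n,1-t/n)$. Replacing $\zeta$ by $Z$ changes it by at most $C(nt)^{-1/2}(1+|y|/\sqrt n)^3$. For $t\le n/4$ this follows by differentiating the normal density in its parameters, and for $t>n/4$ by bounding the two expectations separately. Also $\int|\varphi_\tau''-\varphi_t''|\le Ct^{-2}$ for $t\le\tau\le t+1$. Therefore
\begin{equation}\label{HD}
|6H(y)-D^\beta_{m,n}(y)|\le C(1+|y|/\sqrt n)^3
\end{equation}
for every $\beta$ with $|\beta|\le C$ and $\int_t^{t+1}\beta(x,\tau)\,d\tau=b_t(x)$ for all integers $m\le t<n$.

\emph{The quantile coupling.} Let $Y\sim\N(0,n)$ and $\delta(y)=F^{-1}(\Phi_n(y))-y$, so that $W_p(\tilde S,Y)=\|\delta(Y)\|_p$. By \eqref{FKS} and \eqref{HD}, both $\|\delta(Y)\|_p$ and $\|H(Y)\|_p$ are at most $C_p\lambda$ for every $p$. Moreover,
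\[
\int|F'-\varphi_n|\le W_1(S_{n-m},\sqrt{n-m}\,Z)\int|\varphi_m'|\le C\lambda m^{-1/2}.
\]
We have $\Phi_n(y)-F(y)=\int_0^{\delta(y)}F'(y+z)\,dz$. With $K=m^{1/4}$, it follows that
\[
\int_{|\delta|\le K}|\Phi_n-F-\varphi_n\delta|\le\int_{-K}^K\int|F'(y+z)-\varphi_n(y)|\,dy\,dz\le C\lambda m^{-1/4}.
\]
Let $Q=\delta(Y)-H(Y)$. The last bound and \eqref{cdf} give
\[
\E|Q|\le C\lambda m^{-1/4}+K^{-1}\E|Q\,\delta(Y)|\le C\lambda^2m^{-1/4},
\]
and hence $\E|Q|^r\le(\E|Q|)^{1/2}(\E|Q|^{2r-1})^{1/2}\le C\lambda^{r+1/2}m^{-1/8}\le C$. Altogether, for $\beta$ as in \eqref{HD} and uniformly over the martingales considered,
\begin{equation}\label{rep}
W_r(S_n,\sqrt nZ)=\tfrac16\|D^\beta_{m,n}(\sqrt nZ)\|_r+O(\log\log n).
\end{equation}
Note that $D^\beta_{m,n}(\sqrt ny)=D^{\beta'}_{m/n,1}(y)$ with $\beta'(x,t)=\beta(\sqrt nx,nt)$, and that $\log(n/m)\sim\log n$.

\emph{Conclusion.} For the upper bound take $\beta(x,\tau)=b_{\lfloor\tau\rfloor}(x)$. Its values lie in an interval of length $2\omega$, and subtracting the midpoint does not change $D^\beta_{m,n}$. Now apply \eqref{rep} and Lemma~\ref{L}.

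For the lower bound, choose $\mu_\pm\in\mathcal M$ with third moments $c\pm\omega'$, where $\omega'$ is close to $\omega$. Let $\beta^0\in\mathcal B$. Before step $k=n-t\le n-m$, construct $Y_k$ as above and toss a coin with success probability $\frac12+\frac12\int_t^{t+1}\beta^0(Y_k,\tau)\,d\tau$. Include both in $\F_{k-1}$. Draw $X_k$ from $\mu_+$ after a success and from $\mu_-$ otherwise, and use $\mu_+$ for the last $m$ steps. Then \eqref{rep} holds with $\beta=c+\omega'\beta^0$. Since $\beta^0$ is arbitrary, Lemma~\ref{L} finishes the proof.
\end{proof}

Finally, we return to random conditional variances and treat the class studied by Bolthausen (1982). No lower bound on the $\sigma_k$ is needed.

\begin{corollary}\label{C}
Let $r\in[1,\infty)$. As $s\to\infty$, the supremum of $W_r(S_n/s,Z)$ over all $n$ and all martingales with $|X_k|\le1$ and $V_n^2=s^2$ almost surely is asymptotic to
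\[
\frac{\Sigma\,\|Z\|_r}{6}\cdot\frac{\sqrt{2\log s}}{s}.
\]
\end{corollary}

\begin{proof}
For the lower bound, fix $b>1$ and let $\mathcal M$ consist of the centred laws on $\{b,-1/b\}$ and $\{-b,1/b\}$. Then $\omega=b-1/b$. Apply Theorem~\ref{T4} with $n=\lfloor b^2s^2\rfloor$, divide the martingale by $b$, and append one symmetric step to bring the total variance to $s^2$. This gives the asserted value times $1-b^{-2}$, and $b$ is arbitrary.

For the upper bound, fix $L\ge1$. We first refine the martingale so that the cumulative conditional variance visits every multiple of $L$ up to $s^2$. On the predictable event $V_{k-1}^2<jL<V_k^2$, observe the process $uX_k+B_u$, $u\ge0$, where $B$ is a new independent Brownian motion; this is stochastic localisation in the sense of Eldan (2013). By Bayes' formula, the variance of $X_k$ given $\F_{k-1}$ and the observations is continuous in $u$. It starts at $\sigma_k^2$ and tends to zero. Stop when it equals $V_k^2-jL$, and insert the resulting $\sigma$-field into the filtration. This splits $X_k$ into two martingale differences, bounded by $2$, with conditional variances $jL-V_{k-1}^2$ and $V_k^2-jL$.

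Group the refined steps into $N=\lfloor s^2/L\rfloor$ blocks of total conditional variance $L$, and a remainder. By Freedman's inequality, the conditional moments of the block sums and of the remainder are bounded in terms of $L$ and their order. In the notation of the refined martingale, the conditional third moment of the $j$th block sum is the conditional expectation of
\[
\sum_iX_i^3+3\sum_iX_i(jL-V_i^2),
\]
where $i$ runs over the block. The second sum is a martingale transform and contributes zero. The first contributes at most $L+2$ in modulus, since a block contains at most two split steps. Thus Theorem~\ref{T4} applies to the block sums divided by $\sqrt L$, with $\omega\le(L+2)L^{-3/2}$. It gives, uniformly,
\[
W_r(S_n,sZ)\le\Big(1+\frac2L+o(1)\Big)\frac{\Sigma\|Z\|_r}6\sqrt{\log N}.
\]
Since $\log N\sim2\log s$ and $L$ is arbitrary, the proof is complete.
\end{proof}

\section*{References}
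\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item K. Astala, O. Ivrii, A. Per\"al\"a and I. Prause (2015). Asymptotic variance of the Beurling transform. \emph{Geom. Funct. Anal.} 25, 1647--1687.
\item E. Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.
\item J. Dedecker, F. Merlev\`ede and E. Rio (2022). Rates of convergence in the central limit theorem for martingales in the non stationary setting. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 945--966.
\item J. Dedecker and E. Rio (2008). On mean central limit theorems for stationary sequences. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 44, 693--726.
\item R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item C.-G. Esseen (1958). On mean central limit theorems. \emph{Kungl. Tekn. H\"ogsk. Handl. Stockholm} 121.
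\item X. Fan and X. Ma (2020). On the Wasserstein distance for a martingale central limit theorem. \emph{Statist. Probab. Lett.} 167, 108892.
\item X. Fang, Y. Koike and Z.-Y. Su (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
\item L. Goldstein (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 1672--1689.
\item X. Guo (2024). On the rate of convergence of the martingale central limit theorem in Wasserstein distances. arXiv:2407.16980.
\item O. Ivrii (2019). On Makarov's principle in conformal mapping. \emph{Int. Math. Res. Not.} 2019, 1543--1567.
\item N. G. Makarov (1990). Probability methods in the theory of conformal mappings. \emph{Leningrad Math. J.} 1, 1--56.
\item A. R\"ollin (2018). On quantitative bounds in the mean martingale central limit theorem. \emph{Statist. Probab. Lett.} 138, 171--176.
\item I. Tyurin (2009). New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726.
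\item V. M. Zolotarev (1964). On asymptotically best constants in refinements of mean limit theorems. \emph{Theory Probab. Appl.} 9, 268--276.
\end{list}

\end{document}
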